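\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\def\idty{{\operatorname{Id}}}
\def\R{{\mathbb R}}
\def\cB{{\mathcal B}}\def\cF{{\mathcal F}}\def\cG{{\mathcal G}}
\def\cI{{\mathcal I}}\def\cK{{\mathcal K}}\def\cM{{\mathcal M}}
\def\cN{{\mathcal N}}\def\cY{{\mathcal Y}}\def\cZ{{\mathcal Z}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{notations}{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{\LARGE \bf A Direct Proof of Minimum-Energy Gramian Synthesis\\ Under a Comparison Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
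A theorem of Tamekue, Yu and Ching states that, under a self-mapping assumption and a comparison criterion for the Picard iterates, the fixed point of a Gramian synthesis map is the unique steering control of least energy in a bounded coercive class. Their argument uses weak compactness and the Lagrange multiplier theorem. We replace both by Taylor's formula and the Cauchy--Schwarz inequality, and obtain a quadratic energy gap on the whole ball of controls containing the class. The original article does not give the constants in its criterion. We take them to be any constants obtained by estimating separately the two factors of the synthesis map, and we provide explicit ones. Some such specification is necessary: a planar example shows that minimality can fail if one assumes only that the synthesis map is a contraction of the class.
\end{abstract}

\section{Introduction}

For a controllable linear system, the Gramian formula gives the steering control $\bar u$ of least energy~\cite{kalman,coron}. The reason is Pythagoras' theorem: if $w$ performs the same transfer, then $w-\bar u$ is orthogonal to $\bar u$. The purpose of this article is to carry that argument over to the control-affine system
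\begin{equation}\tag{$\Sigma$}\label{eq:sys}
\dot x(t)=N_t(x(t))+B_t(x(t))u(t),\quad x(t_0)=x^0,
\end{equation}
with state in $\R^d$, input in $\R^k$, target $x(T)=x^1$ and cost $\frac12\|u\|_{L^2}^2$.

Tamekue and Ching~\cite{TC} steer~\eqref{eq:sys} by a fixed point of a map built from a trajectory-dependent Gramian. They control its iterates by a Volterra rank-one comparison estimate. Tamekue, Yu and Ching~\cite{TYC} introduce a second map $\cZ$, built from a non-symmetric Gramian and implemented numerically in~\cite{YTCC}. Their main result~\cite[Theorem~IV.4]{TYC} identifies the fixed point of $\cZ$ as the unique energy minimizer in a bounded class on which that Gramian is uniformly invertible.

Their proof, the only one we know of, has three parts. A minimizer exists by weak compactness~\cite[Proposition~3.14]{TC}. It is a fixed point of $\cZ$ by the Lagrange multiplier theorem in Hilbert space~\cite[Lemma~IV.1]{TYC}. Finally, $\cZ$ has only one fixed point. The second part does not take account of the inequalities defining the class, which may be active at a minimizer.

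We compare the fixed point $\bar u$ with a competitor $w=\bar u+h$ directly. Taylor's formula gives
\[
\|w\|_{L^2}^2-\|\bar u\|_{L^2}^2=\|h\|_{L^2}^2-\langle Hh,h\rangle,
\]
where $H$ is a Hessian of the endpoint constraint. The comparison estimate that makes the Picard iterates converge also makes the powers of $H$ decay. Since $H$ is symmetric, the right-hand side is then positive for $h\ne0$.

The contributions are: (i) this proof, which needs neither an existence theorem for minimizers nor a multiplier rule; (ii) a quadratic energy gap, valid under the same hypotheses for all steering controls in the ambient $L^\infty$ ball; and (iii) an example showing that~\cite[Lemma~IV.1]{TYC} fails as stated, and that the comparison criterion cannot be weakened to contractivity of $\cZ$ alone. Because~\cite{TYC} omits the derivation of that criterion, we have to make it precise. This is done in Definition~\ref{def:comparison} and discussed in Remark~\ref{rem:scope}.

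Both ingredients of the proof are classical. Expanding the Lagrangian with a frozen multiplier is the usual route to sufficient conditions. Related smallness arguments appear in Polyak's convexity principle~\cite{polyak} and in the local optimality of normal sub-Riemannian extremals~\cite{JR}. Repeated use of the Cauchy--Schwarz inequality to pass from a Banach norm bound on a symmetric operator to a Hilbert norm bound goes back to Krein~\cite{krein} and Lax~\cite{lax}.

Sections~\ref{s:ass} and~\ref{s:gram} set up the assumptions and the Gramians. Section~\ref{s:main} proves the theorem, Section~\ref{s:ex} contains the examples, and Section~\ref{s:concl} concludes. The Appendix supplies two routine ODE arguments, so that no result of~\cite{TC,TYC} is used without proof.

\section{Standing assumptions and the drift flow}\label{s:ass}

We work throughout under the regularity hypotheses of~\cite{TYC}.

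\begin{assumption}\label{ass}
The maps $N_t(x)\in\R^d$ and $B_t(x)\in\R^{d\times k}$ are measurable in $t$ and $C^2$ in $x$, and $t\mapsto N_t(x)$ is essentially bounded for each $x$. On $[t_0,T]\times\R^d$,
\[
\begin{gathered}
\|D_xN_t\|\le\Lambda_1,\qquad\|D_x^2N_t\|\le\Lambda_2,\\
\|B_t\|\le\beta,\quad\|D_xB_t\|\le L_B,\quad\|D_x^2B_t\|\le L_{DB}.
\end{gathered}
\]
\end{assumption}

\begin{notations}
Fix $x^0,x^1\in\R^d$ and $\tau\in\{t_0,T\}$. These two values of $\tau$ are the cases $i=1,2$ of~\cite{TYC}, and we drop the index. Put $\delta:=T-t_0$ and $\cY:=L^\infty((t_0,T);\R^k)$. Brackets $\langle\cdot,\cdot\rangle$ and adjoints refer to $L^2$. For $u\in\cY$, $|u|$ is the function $t\mapsto|u(t)|$. Inequalities between functions hold almost everywhere.
\end{notations}

Each $u\in\cY$ determines a unique solution $x_u$ of~\eqref{eq:sys} on $[t_0,T]$; see~\cite{BP} for the basic ODE theory. The flow $\Phi_{s,t}$ of the drift from time $s$ to time $t$ is a $C^2$ diffeomorphism. Gr\"onwall's lemma, applied to its variational equations, gives
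\begin{equation}\label{eq:flow}
\begin{gathered}
\|D\Phi_{s,t}\|\le E_1:=e^{\Lambda_1\delta},\\
\|D^2\Phi_{s,t}\|\le E_2:=\Lambda_2\delta E_1^2.
\end{gathered}
\end{equation}

\section{The feasible map and its Gramians}\label{s:gram}

The objects in this section come from~\cite{TC,TYC}. Let $R_u(t,s)$ be the state-transition matrix of
\[
A_u(t):=D_x[N_t(x)+B_t(x)u(t)]\big|_{x=x_u(t)},
\]
and define the $d\times k$ kernels
\begin{equation}\label{eq:kernels}
\begin{aligned}
P_u(t)&:=D\Phi_{t,\tau}(x_u(t))\,B_t(x_u(t)),\\
J_u(t)&:=Q_u(T,t)\,B_t(x_u(t)),
\end{aligned}
\end{equation}
where $Q_u(T,t):=D\Phi_{T,\tau}(x_u(T))R_u(T,t)$. With $y:=\Phi_{T,\tau}(x^1)-\Phi_{t_0,\tau}(x^0)$, set
\[
L_uv:=\int_{t_0}^TP_u(t)v(t)\,dt,\qquad F(u):=L_uu-y.
\]

\begin{lemma}\label{lem:calculus}
For $u,v\in\cY$,
\begin{align}
F(u)&=\Phi_{T,\tau}(x_u(T))-\Phi_{T,\tau}(x^1),\label{eq:F}\\
DF(u)v&=\int_{t_0}^TJ_u(t)v(t)\,dt.\label{eq:DF}
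\end{align}
As maps from $\cY$ to $L^\infty$, $u\mapsto P_u$ is continuous and $u\mapsto J_u$ is $C^1$. In particular, $F$ is $C^2$ on $\cY$.
\end{lemma}

This is the chain rule together with differentiable dependence of solutions; details are in Appendix~\ref{a:calculus}. By~\eqref{eq:F}, $u$ steers $x^0$ to $x^1$ exactly when $F(u)=0$. By~\eqref{eq:DF}, $DF(u)^\ast z=J_u^\top z\in\cY$ for $z\in\R^d$.

\begin{definition}
The endpoint, representation and mixed Gramians are, respectively,
\[
\begin{gathered}
\cM(u):=DF(u)DF(u)^\ast,\qquad\cN(u):=L_uL_u^\ast,\\
\cG(u):=L_uDF(u)^\ast.
\end{gathered}
\]
\end{definition}

\section{Main result: minimality of the fixed point}\label{s:main}

Let $(\Pi,\pi)$ be either $(\cN,\cG^\top\cN^{-1})$ or $(\cM,\cG\cM^{-1})$. These two matrices $\pi$ are written $\idty+A_{u,\tau}$ and $\idty-B_{u,\tau}$ in~\cite{TYC}. For $C,c,\eta>0$, define
\[
\begin{gathered}
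\cI:=\{u:\lambda_{\min}(\Pi(u))\ge C^{-1},\ \sigma_{\min}(\pi(u))\ge c^{-1}\},\\
\cB:=\{u:\|u\|_\infty\le\eta\},\qquad\cF_\eta:=\cI\cap\cB.
\end{gathered}
\]
These sets are closed in $\cY$, because the Gramians are continuous. On $\cI$ one has $\|\cG(u)^{-1}\|\le\gamma:=cC$. There we define the multiplier and the synthesis map
\[
z(u):=\cG(u)^{-1}y,\qquad\cZ(u):=DF(u)^\ast z(u).
\]

The map $\cZ$ is a product of two factors, and one estimates it from the system data by writing
\begin{equation}\label{eq:split}
\begin{split}
\cZ(u)-\cZ(v)={}&(DF(u)-DF(v))^\ast z(u)\\
&+DF(v)^\ast(z(u)-z(v)).
\end{split}
\end{equation}
The difference $DF(u)-DF(v)$ involves no Gramian, and Gr\"onwall's lemma bounds it for all $u,v\in\cB$. Adding a bound for the second term gives a majorant of the sum which is also a majorant of the first term. The next definition records these two properties.

\begin{definition}\label{def:comparison}
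A \emph{comparison operator} is an order-preserving, positively homogeneous map $\cK$ of the nonnegative cone of $L^\infty(t_0,T)$ into itself such that
\begin{align}
|\cZ(u)-\cZ(v)|&\le\cK|u-v|,&&u,v\in\cF_\eta,\label{eq:Ka}\\
|(DF(u)-DF(v))^\ast z|&\le\cK|u-v|,&&u,v\in\cB,\label{eq:Kb}
\end{align}
for every $z\in z(\cF_\eta)$. Put $q_n:=\|\cK^n1\|_\infty$. The \emph{iterate-contractivity condition} is that $q_m<1$ for some $m\ge1$.
\end{definition}

Monotonicity and homogeneity give $\cK^n\varphi\le q_n\|\varphi\|_\infty$. Hence $q_{n+n'}\le q_nq_{n'}$, and for every $m\geq1$,
\begin{equation}\label{eq:rate}
\limsup_{n\to\infty}q_n^{1/n}\le q_m^{1/m}.
\end{equation}

\begin{lemma}\label{lem:comparison}
There are explicit $\alpha_1,\alpha_2\ge0$, depending only on $\delta,\gamma,\eta,|y|$ and the bounds in Assumption~\ref{ass}, such that
\begin{equation}\label{eq:volterra}
(\cK\varphi)(t)=\alpha_1\int_{t_0}^t\varphi(s)\,ds+\alpha_2\int_{t_0}^T\varphi(s)\,ds
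\end{equation}
is a comparison operator.
\end{lemma}

The constants are computed in Appendix~\ref{a:comparison}. They make the criterion checkable, but the proof of the theorem does not use them.

\begin{theorem}[Main Theorem]\label{thm:main}
Let Assumption~\ref{ass} hold. Suppose that $\cF_\eta\ne\emptyset$, that $\cZ(\cF_\eta)\subset\cF_\eta$, and that some comparison operator satisfies $q_m<1$ for some $m\ge1$. Then $\cZ$ has a unique fixed point $\bar u\in\cF_\eta$, which attracts all Picard iterates in $\cF_\eta$. This control steers~\eqref{eq:sys} from $x^0$ to $x^1$ and, with $\bar z:=\cG(\bar u)^{-1}y$,
\begin{equation}\label{eq:formulas}
\begin{gathered}
\bar u(t)=B_t(x_{\bar u}(t))^\top Q_{\bar u}(T,t)^\top\bar z,\\
\|\bar u\|_{L^2}^2=\bar z^\top\cM(\bar u)\bar z.
\end{gathered}
\end{equation}
Every $w\in\cB$ with $F(w)=0$ satisfies
\begin{equation}\label{eq:gap}
\|w\|_{L^2}^2\ge\|\bar u\|_{L^2}^2+\big(1-q_m^{1/m}\big)\|w-\bar u\|_{L^2}^2.
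\end{equation}
In particular, $\bar u$ is the unique global minimizer of $\frac12\|u\|_{L^2}^2$ over $\mathfrak F:=\{u\in\cF_\eta:F(u)=0\}$.
\end{theorem}

\begin{proof}
\emph{Step 1: the fixed point} (as in~\cite{TYC}). Iterating~\eqref{eq:Ka} gives $\|\cZ^n(u)-\cZ^n(v)\|_\infty\le q_n\|u-v\|_\infty$. So $\cZ^m$ is a contraction of the closed set $\cF_\eta$, and Banach's theorem gives $\bar u$ and the convergence of the iterates. The equation $\bar u=DF(\bar u)^\ast\bar z$ is the first formula in~\eqref{eq:formulas}. Taking its squared norm gives the second. Applying $L_{\bar u}$ to it gives $L_{\bar u}\bar u=\cG(\bar u)\bar z=y$, that is, $F(\bar u)=0$.

\emph{Step 2: Taylor's formula.} Let $w\in\cB$ satisfy $F(w)=0$ and $h:=w-\bar u\ne0$. Put $g(u):=DF(u)^\ast\bar z$, a $C^1$ map from $\cY$ to $\cY$ with $g(\bar u)=\bar u$. The real function $s\mapsto\bar z^\top F(\bar u+sh)$ vanishes at $0$ and $1$, and its derivative is $\langle g(\bar u+sh),h\rangle$. Hence
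\[
0=\langle\bar u,h\rangle+\tfrac12\langle Hh,h\rangle,\qquad H:=Dg(v),
\]
for some $v$ on the segment $[\bar u,w]\subset\cB$. Expanding $\|\bar u+h\|_{L^2}^2$, we obtain
\begin{equation}\label{eq:pythagoras}
\|w\|_{L^2}^2-\|\bar u\|_{L^2}^2=\|h\|_{L^2}^2-\langle Hh,h\rangle.
\end{equation}

\emph{Step 3: Cauchy--Schwarz.} The operator $H:\cY\to\cY$ is symmetric for $\langle\cdot,\cdot\rangle$, since it represents the second derivative of the $C^2$ function $\bar z^\top F$. For $e\in\cY$, difference quotients in~\eqref{eq:Kb} give $|Dg(u)e|\le\cK|e|$ for $u$ in the interior of $\cB$, and then for all $u\in\cB$ by continuity. By induction,
\[
|H^ne|\le\cK^n|e|\le q_n\|e\|_\infty.
\]
Now take $e:=h/\|h\|_{L^2}$. For every $n$,
\[
|\langle H^ne,e\rangle|^2\le\|H^ne\|_{L^2}^2=\langle H^{2n}e,e\rangle.
\]
Therefore, when $n$ is a power of $2$,
\[
|\langle He,e\rangle|^n\le|\langle H^ne,e\rangle|\le q_n\|e\|_\infty\|e\|_{L^1}.
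\]
Taking $n$th roots and using~\eqref{eq:rate} gives $|\langle He,e\rangle|\le q_m^{1/m}$. With~\eqref{eq:pythagoras}, this proves~\eqref{eq:gap}.
\end{proof}

\begin{remark}[Relation to the original statement]\label{rem:scope}
Theorem~\ref{thm:main} contains every conclusion of~\cite[Theorem~IV.4]{TYC}. In that article, $\cZ(\cI)\subset\cI$ is assumed, $\eta$ is chosen so that $\cZ(\cF_\eta)\subset\cB$, and the fixed point is taken in $\cF_\eta$. This gives our two hypotheses on $\cF_\eta$.

The remaining hypothesis there is $K^m\vartheta_m(p)<1$ for some $m$, where $K$ depends on the system data, $p\in(0,1)$, and $\vartheta_m(p)\to0$. These quantities are not specified; the reader is referred to the Volterra rank-one mechanism of~\cite[Theorem~3.10]{TC}. The operator~\eqref{eq:volterra} gives exactly this form. Indeed, enlarge $\alpha_1,\alpha_2$ slightly if one of them vanishes, and put
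\[
K:=(\alpha_1+\alpha_2)\delta,\qquad p:=\alpha_2/(\alpha_1+\alpha_2).
\]
Rescaling time gives $q_m=K^m\vartheta_m(p)$, where $\vartheta_m(p)$ is the norm of the $m$th power of $\varphi\mapsto(1-p)\int_0^t\varphi+p\int_0^1\varphi$ on $L^\infty(0,1)$. Since $\vartheta_2(p)=(1+p)/2<1$, this sequence tends to zero.

We cannot compare our constants with unprinted ones. For this reason Theorem~\ref{thm:main} allows every comparison operator, and hence any constants, however sharp, obtained by the termwise estimate of~\eqref{eq:split} described above. If one instead lets $q_m$ be an arbitrary Lipschitz constant of $\cZ^m$ on $\cF_\eta$, Step~1 remains valid, but the minimality assertion is false by Proposition~\ref{pro:counter}.
\end{remark}

\section{Examples}\label{s:ex}

\subsection{State-independent input matrices}

Suppose that $B_t(x)\equiv B_t$, as in the pendulum and neural network models of~\cite{TYC}. Take $L_B=L_{DB}=0$. The constants of Appendix~\ref{a:comparison} then do not involve $\eta$, so the operator~\eqref{eq:volterra} satisfies~\eqref{eq:Kb} on all of $\cY$. Whenever the hypotheses of Theorem~\ref{thm:main} hold for this operator, Steps~2 and~3 apply with $\cY$ in place of $\cB$. Thus~\eqref{eq:gap} holds for every bounded steering control, whatever its amplitude.

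\subsection{A contraction whose fixed point is not a minimizer}

Let $\psi:\R\to\R$ be smooth, with $\psi=0$ on $(-\infty,\frac12]$, $\psi=4$ on $[1,\infty)$, and $\psi'>0$ on $(\frac12,1)$. On $[t_0,T]=[0,2]$, consider
\begin{equation}\label{eq:counter}
\dot x_1=u_1+\mathbf 1_{[0,1]}(t)\,\psi'(x_2)\,u_2,\qquad\dot x_2=u_2,
\end{equation}
with $x^0=0$ and $x^1=(4,0)^\top$. Assumption~\ref{ass} holds. There is no drift, so the choice of $\tau$ plays no role and $y=x^1$.

\begin{proposition}\label{pro:counter}
For~\eqref{eq:counter}, take $\Pi=\cM$, $C=\frac12$, $c=1+\frac12\|\psi'\|_\infty$ and any $\eta\ge2$. Then $\cZ$ is constant on $\cI$, with value $\bar u\in\cF_\eta$ and $\|\bar u\|_{L^2}^2=8$. However, $\|u\|_{L^2}^2$ attains the minimum value $2$ on $\mathfrak F$.
\end{proposition}

\begin{proof}
For $u\in\cY$, put $s:=\int_0^1u_2$, $\nu:=\psi'(s)$ and $\mu:=\int_0^1\psi'(x_2(t))\,dt$. Integrating~\eqref{eq:counter} gives
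\[
F(u)=\Big(\int_0^2u_1+\psi(s)-4,\ \int_0^2u_2\Big)^{\!\top},
\]
and therefore
\[
\cM(u)=\begin{pmatrix}2+\nu^2&\nu\\\nu&2\end{pmatrix},\quad
\cG(u)=\begin{pmatrix}2+\mu\nu&\mu\\\nu&2\end{pmatrix}.
\]
Since $\det(\cM(u)-2\,\idty)=-\nu^2$, we have $\lambda_{\min}(\cM(u))\ge2$ if and only if $\nu=0$. In that case $\pi(u)=\cG(u)/2$ and $\|\pi(u)^{-1}\|\le1+|\mu|/2\le c$. Thus
\[
\cI=\{u:s\le\tfrac12\}\cup\{u:s\ge1\}.
\]
On $\cI$ we find $z(u)=(2,0)^\top$ and $\cZ(u)=\bar u\equiv(2,0)^\top$. This control lies in $\cF_\eta$ and has squared norm $8$.

Let $u\in\mathfrak F$. If $s\le\frac12$, then $\int_0^2u_1=4$, so $\|u\|_{L^2}^2\ge8$. If $s\ge1$, then $\int_1^2u_2=-s$, so $\|u\|_{L^2}^2\ge2s^2\ge2$. The value $2$ is attained by $w:=(0,\mathbf 1_{[0,1]}-\mathbf 1_{(1,2]})^\top\in\mathfrak F$.
\end{proof}

Here $\cZ(\cI)\subset\cI$ and~\eqref{eq:Ka} holds with $\cK=0$, so~\eqref{eq:Kb} cannot be dropped from Definition~\ref{def:comparison}. Moreover, the minimizer $w$ lies on the boundary of $\cI$ and is not a fixed point of $\cZ$. This contradicts~\cite[Lemma~IV.1]{TYC}, whose only hypothesis on the class is $\cI\ne\emptyset$.

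\section{Conclusions}\label{s:concl}

A termwise comparison estimate for the synthesis map also controls the Hessian of the endpoint constraint. Under the self-mapping and iterate-contractivity conditions, this reduces the minimum-energy theorem of~\cite{TYC} to a perturbed Pythagorean identity and gives a quadratic energy gap on the full control ball. Convergence of the Picard iteration in the class certifies steering and the energy identity, but does not by itself certify minimality.

\appendices
\section{Additional Proofs}

\subsection{Proof of Lemma~\ref{lem:calculus}}\label{a:calculus}

Identity~\eqref{eq:F} is the flow representation of~\cite[Theorem~3.2]{TC} at time $T$. To check it, consider the Lipschitz curve $\xi(t):=\Phi_{t,\tau}(x_u(t))$. Subtracting the integral equations of~\eqref{eq:sys} and of the drift gives
\[
\Phi_{t+\varepsilon,t}(x_u(t+\varepsilon))=x_u(t)+\int_t^{t+\varepsilon}\!\!B_s(x_u)u\,ds+O(\varepsilon^2),
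\]
because the two drift integrands differ by $O(\varepsilon)$. The image of the left-hand side under $\Phi_{t,\tau}$ is $\xi(t+\varepsilon)$. Hence $\dot\xi=P_uu$ almost everywhere, and integration gives~\eqref{eq:F}.

The pair $X_u:=(x_u,R_u(\cdot,t_0))$ solves a control-affine equation $\dot X=f(t,X,u)$ with a fixed initial value $X^0$. Its coefficients are $C^1$ in $X$, and they and their derivatives are locally bounded, uniformly in $t$. By dominated convergence, the map
\[
(X,u)\mapsto X-X^0-\int_{t_0}^{\,\cdot}f(s,X(s),u(s))\,ds
\]
is $C^1$ from $C^0\times\cY$ to $C^0$. Its $X$-derivative is the identity minus a Volterra operator with bounded kernel, and so is invertible. By the implicit function theorem, $u\mapsto X_u$ is $C^1$ and its derivative solves the linearized equation. In particular, the derivative of $x_u(T)$ in the direction $v$ is $\int_{t_0}^TR_u(T,t)B_t(x_u)v\,dt$. Together with~\eqref{eq:F}, this gives~\eqref{eq:DF}.

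Each of the three factors of $J_u$ is now $C^1$ in $u$. For the first, $\Phi_{T,\tau}$ is $C^2$. For the second, $R_u(T,t)=R_u(T,t_0)R_u(t,t_0)^{-1}$. For the third, $x(\cdot)\mapsto B_\cdot(x(\cdot))$ is $C^1$ from $C^0$ to $L^\infty$, since $D_xB_t$ is bounded and Lipschitz uniformly in $t$. Continuity of $u\mapsto P_u$ follows from~\eqref{eq:flow} and the bounds on $B_t$.\qed

\subsection{Proof of Lemma~\ref{lem:comparison}}\label{a:comparison}

Let $u,v\in\cB$ and $r(t):=\int_{t_0}^t|u-v|$. Set
\[
\begin{gathered}
E:=e^{(\Lambda_1+L_B\eta)\delta},\qquad j:=\beta E_1E,\\
\omega:=L_B+\delta\beta E(\Lambda_2+L_{DB}\eta).
\end{gathered}
\]
Gr\"onwall's lemma gives
\[
\begin{gathered}
\|R_u(t,s)\|\le e^{(\Lambda_1+L_B\eta)|t-s|},\\
|x_u(t)-x_v(t)|\le\beta E\,r(t).
\end{gathered}
\]
Consequently $\|P_u(t)\|,\|J_u(t)\|\le j$ and $\int_{t_0}^T\|A_u-A_v\|\le\omega\,r(T)$. The difference $R_u(T,t)-R_v(T,t)$ equals
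\[
\int_t^TR_u(T,s)\big(A_u(s)-A_v(s)\big)R_v(s,t)\,ds,
\]
so its norm is at most $E\omega\,r(T)$. Changing one factor at a time in~\eqref{eq:kernels}, we get
\begin{equation}\label{eq:JP}
\begin{aligned}
\|J_u(t)-J_v(t)\|&\le a_1r(t)+a_2r(T),\\
\|P_u(t)-P_v(t)\|&\le a_3r(T),
\end{aligned}
\end{equation}
where
\[
\begin{gathered}
a_1:=jL_BE,\qquad a_2:=\beta^2E^2E_2+j\omega,\\
a_3:=\beta E(\beta E_2+E_1L_B).
\end{gathered}
\]
Put $a:=a_1+a_2+a_3$. Since $\cG(u)=\int_{t_0}^TP_uJ_u^\top dt$, we have $\|\cG(u)-\cG(v)\|\le\delta ja\,r(T)$. For $u,v\in\cF_\eta$, it follows that
\begin{equation}\label{eq:z}
\begin{gathered}
|z(u)|\le\gamma|y|,\\
|z(u)-z(v)|\le\gamma^2|y|\,\delta ja\,r(T).
\end{gathered}
\end{equation}
Choose
\[
\alpha_1:=\gamma|y|\,a_1,\qquad\alpha_2:=\gamma|y|\,(a_2+\gamma\delta j^2a).
\]
The first lines of~\eqref{eq:JP} and~\eqref{eq:z} give~\eqref{eq:Kb}. Inserting them, together with the second line of~\eqref{eq:z}, into~\eqref{eq:split} gives~\eqref{eq:Ka}.\qed

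\end{document}
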